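Claude

*Autonomous unpublished manuscript*

UDC 519.856

# A short complexity proof for the universal method of finding equilibria and stochastic equilibria in transport networks

**Abstract**

This paper gives a short self-contained proof of the theorem of Baimurzina et al. on the cost of finding ordinary and stochastic equilibria in the Beckmann and stable dynamics models. The method, stopping criteria and standing assumptions are theirs: the dual problem is solvable, the route sets admit dynamic programming, and scalar subproblems have unit cost. The proof rests on one potential that grows by at least 1 at every line-search trial, accepted or rejected, in both the smooth and the nonsmooth case. The initial line-search constant is arbitrary. It contributes an additive logarithm, which the original statement leaves implicit.

## 1. Introduction

In [1] traffic equilibria were computed by applying the universal method of similar triangles (UMST) [2, 3] to a dual problem. The theorem of [1, Section 7] bounds the arithmetic cost, which grows as $\varepsilon^{-1/2}$ for stochastic equilibria and as $\varepsilon^{-2}$ for ordinary ones. Its proof imports the convergence theory of UMST, the smoothness constants and part of the primal recovery. Here all of these are proved. Apart from textbook calculus and convexity, the only outside fact used is the running time of Dijkstra's algorithm.

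The main simplification is in counting the work. The usual analysis [2, 3, 6] bounds the accepted line-search constant at each iteration, solves the resulting recurrence for the weights, and counts the rejected trials separately. It must also restrict the initial constant or treat an initial phase. The potential (13) below replaces all of these steps.

Sections 2 and 3 recall the primal and dual problems, following [1], and prove two standard bounds on the linearization error (cf. [11]).

Section 4 analyzes UMST. Inequality (11) and its proof are the usual estimating-function argument [2, 3, 11, 12]. I am not aware of an earlier use of the potential (13), but its ingredients have precedents. Nonsmooth functions are treated as smooth ones with a horizon-dependent constant in [8], and related bounds appear in [6, Lemma 4.3] and [7, Theorem 3]. Steps are counted on either side of a step-size threshold in [9]. A logarithmic penalty for a badly scaled step is used for evolution strategies in [10].

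Section 5 recovers the primal solution by averaging, as in [1, 13]. Both stopping criteria are handled by evaluating (11) at one explicit point.

Section 6 computes gradients and subgradients by Dial's loading procedure [14]. In the stochastic case it is applied to the layered graph behind the recursion of [1, 15].

Section 7 states the theorem and compares the proof with earlier ones.

## 2. Extremal principles for equilibria

Let $\langle V,E\rangle$ be a directed graph with $n\ge2$ edges and no isolated vertices. Each origin–destination pair $w=(i,j)$, $i\ne j$, has a demand $d_w>0$ and a nonempty finite set of routes $P_w$. Put $d=\sum_w d_w$, and let $S$ be the number of origins.

A parameter $\gamma\ge0$ distinguishes stochastic equilibria ($\gamma>0$) from ordinary ones ($\gamma=0$, written $\gamma\to0+$ in [1]). As in [1, Section 6], movement along directed edges is unrestricted:

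- for $\gamma>0$, $P_w$ consists of all walks from $i$ to $j$ with at most $\ell$ edges, where $\ell$ is the length of the longest route;
- for $\gamma=0$, $P_w$ is a set of walks from $i$ to $j$ that contains all the simple paths.

The column $\Theta_p$ of the matrix $\Theta$ records how many times route $p$ uses each edge. All norms are Euclidean. Put
$$H=\max_p\|\Theta_p\|^2 .$$
Every route has at most $H$ edges. The paper [1] defines $H$ by this formula and identifies it with the largest number of edges in a route. The two agree when no route repeats an edge; in general we use the formula.

Define
$$X=\Big\{x\ge0:\ \sum_{p\in P_w}x_p=d_w\ \ \forall w\Big\},\qquad \Omega(x)=\sum_w\sum_{p\in P_w}x_p\ln\frac{x_p}{d_w},\qquad \Psi(x)=\sigma(\Theta x)+\gamma\Omega(x),$$
where $\sigma$ depends on the model. Fix free-flow times $\bar t_e>0$, capacities $\bar f_e>0$ and numbers $\rho,\mu>0$. The Beckmann model is
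$$\Psi(x)\to\min_{x\in X},\qquad \sigma(f)=\sum_e\int_0^{f_e}\tau_e(z)\,dz,\quad \tau_e(z)=\bar t_e\big(1+\rho(z/\bar f_e)^{1/\mu}\big). \tag{1}$$
The stable dynamics model, written $\mu\to0+$ in [1], is
$$\Psi(x)\to\min_{x\in X,\ \Theta x\le\bar f},\qquad \sigma(f)=\langle\bar t,f\rangle. \tag{2}$$
In either model $\Psi_*$ denotes the optimal value.

## 3. The dual problem

For $t\in Q=\{t\ge\bar t\}$ put
$$h(t)=\max_f\{\langle f,t\rangle-\sigma(f)\}=\sum_e\bar f_e\Big(\frac{t_e-\bar t_e}{\rho\bar t_e}\Big)^{\mu}\frac{t_e-\bar t_e}{1+\mu}. \tag{3}$$
In model (1) the maximum is over $f\ge0$ and is attained where $\tau(f)=t$. In model (2) it is over $0\le f\le\bar f$, and the formula is read with $\mu=0$, so that $h(t)=\langle\bar f,t-\bar t\rangle$. Put also
$$\Phi(t)=\max_{x\in X}\{-\langle\Theta x,t\rangle-\gamma\Omega(x)\}. \tag{4}$$
The dual problem is
$$F(t)=\Phi(t)+h(t)\to\min_{t\in Q}. \tag{5}$$
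As in [1], we assume that it has a solution $t_*$. Let $R=\|t_*-\bar t\|/\sqrt2$; any larger $R$ also works throughout. Substituting a feasible $x$ in (4) and $f=\Theta x$ in (3) gives
$$F(t)\ge-\Psi_*,\qquad t\in Q. \tag{6}$$

Let $x(t)$ be a maximizer in (4), and put $f(t)=\Theta x(t)$. For $\gamma=0$ it sends all demand along shortest routes. For $\gamma>0$,
$$x_p(t)=\frac{d_w\,e^{-\langle\Theta_p,t\rangle/\gamma}}{Z_w(t)},\qquad Z_w(t)=\sum_{p\in P_w}e^{-\langle\Theta_p,t\rangle/\gamma},\qquad \Phi(t)=\gamma\sum_w d_w\ln Z_w(t).$$
Indeed, the expression maximized in (4) equals $\gamma\sum_wd_w\ln Z_w(t)-\gamma\sum_px_p\ln(x_p/x_p(t))$. The last sum is nonnegative by Jensen's inequality and vanishes at $x=x(t)$.

By (4), the affine function
$$\Phi_y(t)=-\langle f(y),t\rangle-\gamma\Omega(x(y))=\Phi(y)-\langle f(y),t-y\rangle \tag{7}$$
lies below $\Phi$ and touches it at $y$. Since $\|\Theta x\|\le d\sqrt H$ on $X$, both $\Phi$ and $\Phi_y$ are $d\sqrt H$-Lipschitz. Hence
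$$\Phi(t)-\Phi_y(t)\le2d\sqrt H\,\|t-y\|. \tag{8}$$

For $\gamma>0$, the second derivative of $\Phi$ at $t$ along $s$ is $\gamma^{-1}\sum_wd_w\operatorname{Var}_w\langle\Theta_p,s\rangle$, where $p\in P_w$ has probability $x_p(t)/d_w$. Each variance is at most $H\|s\|^2$, so Taylor's formula gives
$$\Phi(t)-\Phi_y(t)\le\frac{Hd}{2\gamma}\|t-y\|^2 . \tag{9}$$

## 4. The universal method of similar triangles

We write the method of [1, Section 4] as a single sequence of trials. An *iteration* is an accepted trial, and $L_0$ is the constant called $L_0^0$ in [1].

**UMST.** Given $\varepsilon>0$ and $L_0>0$, start from $A=0$, $t=u=\bar t$, $\varphi(s)=\frac12\|s-\bar t\|^2$ and $L=L_0$. Repeat the following trial.

1. Find $\alpha>0$ with $L\alpha^2=A+\alpha$, and put
$$A'=A+\alpha,\quad y=\frac{\alpha u+At}{A'},\quad \varphi'=\varphi+\alpha(\Phi_y+h),\quad u'=\arg\min_Q\varphi',\quad t'=\frac{\alpha u'+At}{A'} .$$
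2. If
$$\Phi(t')-\Phi_y(t')\le\frac L2\|t'-y\|^2+\frac{\alpha\varepsilon}{2A'}, \tag{10}$$
*accept*: replace $(A,t,u,\varphi)$ by $(A',t',u',\varphi')$ and halve $L$. Otherwise *reject*: double $L$ and change nothing else.

**The invariant.** *At all times*
$$AF(t)\le\min_Q\varphi+\frac{A\varepsilon}2 . \tag{11}$$

At the start both sides vanish. Consider an accepted trial, and put $g=\Phi_y+h$, a convex minorant of $F$. The function $\varphi$ is 1-strongly convex with minimizer $u$ on $Q$. Also $t'-y=\alpha(u'-u)/A'$, so $\|u'-u\|^2=A'L\|t'-y\|^2$. Using in turn strong convexity, the induction hypothesis, convexity of $g$ and (10), we get
$$\begin{aligned}
\varphi'(u')&\ge\varphi(u)+\tfrac12\|u'-u\|^2+\alpha g(u')\\
&\ge Ag(t)+\alpha g(u')+\tfrac12A'L\|t'-y\|^2-\tfrac12A\varepsilon\\
&\ge A'\big(g(t')+\tfrac12L\|t'-y\|^2\big)-\tfrac12A\varepsilon\\
&\ge A'F(t')-\tfrac12A'\varepsilon .
\end{aligned}$$
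This proves (11).

**The threshold.** Fix $B\ge0$ and put
$$\bar L=\frac{Hd}\gamma,\quad \Lambda=\bar L\quad(\gamma>0);\qquad\qquad \bar L=\frac{4Hd^2}\varepsilon,\quad \Lambda=\bar L+B\bar L^2\quad(\gamma=0). \tag{12}$$
*Every trial that starts with $A\le B$ and $L\ge\Lambda$ is accepted.*

For $\gamma>0$ this is (9). For $\gamma=0$, the relation $1/\alpha+A/\alpha^2=L\ge\bar L+B\bar L^2$ forces $1/\alpha\ge\bar L$. With $r=\|t'-y\|$, the inequality of arithmetic and geometric means gives
$$\frac L2r^2+\frac{\alpha\varepsilon}{2A'}\ge r\sqrt{\frac{L\alpha\varepsilon}{A'}}=r\sqrt{\frac\varepsilon\alpha}\ge2d\sqrt H\,r ,$$
so (10) follows from (8).

**The potential.** Choose $\Lambda_1\in[\Lambda,2\Lambda)$ so that $L_0/\Lambda_1$ is an integer power of 2. Then $\log_2(L/\Lambda_1)$ is always an integer. Put
$$W=4\sqrt{\Lambda_1A}-\big|\log_2(L/\Lambda_1)\big| . \tag{13}$$
*Every trial that starts with $A\le B$ increases $W$ by at least 1.*

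A rejected trial has $L<\Lambda_1$, so it moves $L$ one step toward $\Lambda_1$. So does an accepted trial with $L>\Lambda_1$. In both cases $A$ does not decrease, and the claim holds. An accepted trial with $L\le\Lambda_1$ loses 1 in the logarithmic term. It gains at least 2 in the first term, because
$$\sqrt{A'}-\sqrt A\ge\frac\alpha{2\sqrt{A'}}=\frac1{2\sqrt L}\ge\frac1{2\sqrt{\Lambda_1}} .$$
This proves the claim.

Suppose that trial number $T$ starts with $A\le B$. Then so did the $T-1$ trials before it. They raised $W$ from $-|\log_2(L_0/\Lambda_1)|$ to at most $4\sqrt{\Lambda_1B}$, whence
$$T\le6\sqrt{\Lambda B}+2+|\log_2(L_0/\Lambda)| . \tag{14}$$
Put $K=\sqrt{\bar LB}$ for $\gamma>0$, and $K=\bar LB$ for $\gamma=0$. In the second case $\sqrt{\Lambda B}=\sqrt{K+K^2}\le K+\frac12$ and $0\le\log_2(\Lambda/\bar L)=\log_2(1+K)\le2K$. So in both cases
$$T\le8K+5+|\log_2(L_0/\bar L)| . \tag{15}$$

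## 5. Applying UMST to the equilibrium problems

Let $(\alpha_k,y^k)$ be the values of $(\alpha,y)$ in the iterations made so far, so that $A=\sum_k\alpha_k>0$. Put
$$\hat x=\frac1A\sum_k\alpha_kx(y^k),\qquad \hat f=\Theta\hat x,\qquad \eta=\frac\gamma A\sum_k\alpha_k\Omega(x(y^k)).$$
Convexity gives $\eta\ge\gamma\Omega(\hat x)$. By (7),
$$\varphi(s)=\tfrac12\|s-\bar t\|^2+A\,m(s),\qquad m(s)=h(s)-\langle\hat f,s\rangle-\eta\le F(s).$$

Let $v=0$ in model (1) and $v=\|(\hat f-\bar f)_+\|$ in model (2). The stopping criteria [1, (14), (16)], checked after each iteration, both read
$$\Delta:=F(t)+\sigma(\hat f)+\eta+3Rv\le\varepsilon . \tag{16}$$

Define a point $\hat s\in Q$ and a radius $\bar R$ as follows.

- In model (1), $\hat s=\tau(\hat f)$ and $\bar R=\tilde R:=\|\tau(\hat f)-\bar t\|/\sqrt2$.
- In model (2), $\hat s=\bar t+3R(\hat f-\bar f)_+/v$, or $\hat s=\bar t$ if $v=0$, and $\bar R=\sqrt5R$.

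These are the radii of [1]. In both models $\frac12\|\hat s-\bar t\|^2\le\bar R^2$, and
$$-m(\hat s)=\sigma(\hat f)+\eta+3Rv,\qquad -m(t_*)\le\sigma(\hat f)+\eta+\sqrt2Rv .$$
In model (1) these two relations follow from (3). In model (2) they follow from the identity $-m(s)=\sigma(\hat f)+\eta+\langle\hat f-\bar f,s-\bar t\rangle$, from $t_*\ge\bar t$ and from the Cauchy–Schwarz inequality.

The first relation says that $\Delta=F(t)-m(\hat s)$. Bounding the minimum in (11) by $\varphi(\hat s)$ therefore gives
$$\Delta\le\frac{\bar R^2}A+\frac\varepsilon2 . \tag{17}$$
The second relation and $m(t_*)\le F(t_*)$ give the first inequality below, and (6) gives the other:
$$F(t)-F(t_*)+Rv\le\Delta,\qquad \Psi(\hat x)-\Psi_*\le\Delta . \tag{18}$$

## 6. Computing (sub)gradients

As in [1], we count the evaluation of an elementary function and the solution of a one-dimensional auxiliary problem as $O(1)$ operations.

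The method stores $t,u,A,L,\hat f,\eta$. The route flows $\hat x$ are never listed, since (7) gives $\gamma\Omega(x(y))=-\Phi(y)-\langle f(y),y\rangle$. The minimizer of $\varphi$ has coordinates $\bar t_e+\xi_e$, where $\xi_e\ge0$ is determined by
$$\xi_e+A\bar f_e\Big(\frac{\xi_e}{\rho\bar t_e}\Big)^\mu=A\hat f_e\quad\text{in model (1)},\qquad \xi_e=A(\hat f_e-\bar f_e)_+\quad\text{in model (2)}.$$
For the usual value $\mu=1/4$ the first equation is a quartic in $\xi_e^{1/4}$. Thus a trial, including the check of (16), takes $O(n)$ operations besides computing $\Phi(y)$, $f(y)$ and $\Phi(t')$.

Consider an acyclic graph whose vertices are all reachable from a root, with positive arc weights $\kappa_{ab}$ and with demands at some vertices. The weight of a path is the product of its arc weights. Dial's procedure [14] makes two passes, each in linear time.

1. In topological order, compute $z(\text{root})=1$ and $z(b)=\sum_{a\to b}z(a)\kappa_{ab}$. Thus $z(b)$ is the total weight of the paths from the root to $b$.
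2. In reverse order, at each vertex $b$ other than the root, add its demand to the flow on its outgoing arcs. Divide this amount among the incoming arcs in the proportions $z(a)\kappa_{ab}/z(b)$.

Along a path from the root to $b$, the product of these proportions telescopes to the weight of the path divided by $z(b)$. So the resulting arc flows are those obtained by splitting each demand among its paths in proportion to their weights. We apply this once for each origin $i$.

For $\gamma>0$, take the vertices $(a,k)\in V\times\{0,\dots,\ell\}$ with root $(i,0)$. Each edge $e=(a,b)$ gives arcs $(a,k-1)\to(b,k)$ of weight $e^{-y_e/\gamma}$. For each pair $w=(i,j)$, add a sink with demand $d_w$ and an arc of weight 1 into it from every $(j,k)$. Discard unreachable vertices. The paths to this sink correspond exactly to the routes in $P_w$, so its $z$-value is $Z_w(y)$. Summing the flows over the copies of each edge and over the origins gives $f(y)$. Each graph has $O(\ell n)$ arcs and $\ell\le H$, so a trial costs $O(SHn)$.

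For $\gamma=0$, take a shortest-path tree from $i$ for the edge lengths $y\ge\bar t>0$, with all $\kappa_{ab}=1$. Dijkstra's algorithm with a binary heap finds this tree and the distances in $O(n\ln n)$ operations [16]. The distances give $\Phi(y)$ and the two passes give $f(y)$, so a trial costs $O(Sn\ln n)$.

## 7. The complexity bounds, comparison of proofs

**Theorem** ([1, Section 7], with the dependence on $L_0$ made explicit). *Consider model (1) or (2) with the route sets of Section 2. Suppose that (5) has a solution, and count operations as in Section 6. For all $\varepsilon>0$ and $L_0>0$, UMST with criterion (16) stops, and then*
$$\Psi(\hat x)-\Psi_*\le\varepsilon,\qquad F(t)-F(t_*)\le\varepsilon,\qquad\text{and in model (2)}\quad R\,\|(\hat f-\bar f)_+\|\le\varepsilon .$$
*The total number of trials is at most*
$$8K+5+|\log_2(L_0/\bar L)|, \tag{19}$$
*where $K$, $\bar L$ and the cost of a trial are given in Table 1. In model (2), $\bar R=\sqrt5R$. In model (1), $\bar R$ is the value of $\tilde R$ at the last iteration that failed (16) (zero if none did), or any larger number.*

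Table 1

| Both models | $\gamma>0$ | $\gamma=0$ |
|---|---|---|
| $\bar L$ | $Hd/\gamma$ | $4Hd^2/\varepsilon$ |
| $K$ | $\sqrt{2Hd\bar R^2/(\gamma\varepsilon)}$ | $8Hd^2\bar R^2/\varepsilon^2$ |
| Cost of a trial | $O(SHn)$ | $O(Sn\ln n)$ |
| Running time, main term | $O\Big(SHn\sqrt{\dfrac{Hd\bar R^2}{\gamma\varepsilon}}\Big)$ | $O\Big(Sn\ln n\cdot\dfrac{Hd^2\bar R^2}{\varepsilon^2}\Big)$ |

*Proof.* By (17), an iteration that fails (16) ends with $A\le2\bar R^2/\varepsilon$, where $\bar R$ is the radius at that iteration. These radii are bounded, because $\hat f$ lies in the compact set $\Theta X$. Hence all trials start with $A$ below a common bound, and by (15) there are finitely many of them.

The last trial starts with $A=0$ or with the value of $A$ left by the last iteration that failed (16). So (15) applies to it with $B=2\bar R^2/\varepsilon$, which gives (19). The accuracy bounds follow from (18), and the cost of a trial was found in Section 6. ∎

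The last row of the table is the estimate [1, (22), (23)]. It accounts for the whole running time as soon as $K\ge1+|\log_2(L_0/\bar L)|$. The logarithm vanishes for the explicit choice $L_0=\bar L$, and it is $O(\ln(1/\varepsilon))$ as $\varepsilon\to0$ for any fixed $L_0$. Some dependence on $L_0$ must be understood in [1] as well: as $L_0\to\infty$, any fixed number of trials leaves $t$ arbitrarily close to $\bar t$.

The radius $\tilde R$ depends on the iteration, here as in [1]. The guarantee in [1, Section 5] is that the criterion holds at any iteration by which the work exceeds the bound computed from that iteration's $\tilde R$. This follows from (15) and the first sentence of the proof.

For fixed $\mu$ one may also use the final value of $\tilde R$ in Table 1. Indeed, every accepted trial has $LA'=(A'/\alpha)^2\ge1$, so $LA\ge\frac12$ in all later trials. Then $L\alpha^2=A+\alpha$ gives $\alpha\le3A$. Thus one iteration reduces each coordinate of $\hat f$ by a factor of at most 4, and $\tilde R$ by a factor of at most $4^{1/\mu}$.

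We now compare the proof with earlier ones.

*Counting the work.* The proof in [1] quotes the Hölder complexity theorem of [3]. The revised version of [3] allows any initial constant in its Theorem 9, using an extra term in the iteration count and a separate formula for the trials. The later traffic paper [4] treats $\gamma=0$, assumes an upper bound on $L_0$, and takes the count of inner trials from [2]. The unified analysis [5] of a related method uses a growth lemma for the weights and assumes that each step is within a constant factor of the largest acceptable one. The analysis in [6] solves a nonlinear recurrence, and the accelerated result in [7] restricts $L_0$ and rests on a theory of curvature bounds. These works also cover other settings. For the present theorem, the one claim about (13) gives termination of the line search, the rate, the number of rejections and the effect of $L_0$ together.

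*Recovering the flows.* In [1] the two models have separate derivations, with an optimization over a ball and a further cited argument for (2), and $\gamma=0$ is reached by a limit. Here all four cases follow from substituting $\hat s$ in (11). Neither strong duality nor a passage to the limit is needed.

*Computing the gradient.* A telescoping product replaces the reverse differentiation of two coupled recursions in [1, (19)–(21)].

Finally, the shorter count does not come from considering only the Hölder exponents 0 and 1. Suppose that $\Phi(t)-\Phi_y(t)\le M_\nu\|t-y\|^{1+\nu}$ for some $\nu\in[0,1]$, and let $B>0$. If $A\le B$ and $L=q^2/B$ with $q\ge1$, then $A'/\alpha=L\alpha\le1+\sqrt{LA}\le2q$. The right side of (10) is then at least
$$\frac{q^2r^2}{2B}+\frac\varepsilon{4q}\ \ge\ \frac14\Big(\frac{q^{1+3\nu}\varepsilon^{1-\nu}}{B^{1+\nu}}\Big)^{1/2}r^{1+\nu},$$
by the inequality $a+b\ge a^{(1+\nu)/2}b^{(1-\nu)/2}$. So for $B=2R^2/\varepsilon$ there is an acceptance threshold $\Lambda$ with
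$$\sqrt{\Lambda B}=O\Big(1+\big(M_\nu R^{1+\nu}/\varepsilon\big)^{2/(1+3\nu)}\Big).$$
The proof of (14) applies unchanged and gives the general estimate [1, (10)], up to a constant factor and the additive terms in (14).

## References

1. D. R. Baimurzina, A. V. Gasnikov, E. V. Gasnikova, P. E. Dvurechensky, E. I. Ershov, M. B. Kubentaeva, A. A. Lagunovskaya. Universal method of searching for equilibria and stochastic equilibria in transportation networks. *Comput. Math. Math. Phys.* 59 (2019), 19–33. Formula numbers refer to arXiv:1701.02473.
2. Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152 (2015), 381–404.
3. A. V. Gasnikov, Yu. E. Nesterov. Universal method for stochastic composite optimization problems. *Comput. Math. Math. Phys.* 58 (2018), 48–64. Revised and extended version: arXiv:1604.05275.
4. M. Kubentayeva, A. Gasnikov. Finding equilibria in the traffic assignment problem with primal-dual gradient methods for stable dynamics model and Beckmann model. arXiv:2008.02418.
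5. D. H. Gutman, J. F. Peña. Perturbed Fenchel duality and first-order methods. *Math. Program.* 198 (2023), 443–469. arXiv:1812.10198.
6. B. Grimmer. On optimal universal first-order methods for minimizing heterogeneous sums. arXiv:2208.08549.
7. Yu. Nesterov. Universal complexity bounds for universal gradient methods in nonlinear optimization. arXiv:2509.20902.
8. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146 (2014), 37–75.
9. C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.* 169 (2018), 337–375.
10. Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. *Proc. GECCO*, 2018.
11. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103 (2005), 127–152.
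12. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
13. Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120 (2009), 221–259.
14. R. B. Dial. A probabilistic multipath traffic assignment model which obviates path enumeration. *Transportation Res.* 5 (1971), 83–111.
15. Yu. Nesterov. Characteristic functions of directed graphs and applications to stochastic equilibrium problems. *Optim. Eng.* 8 (2007), 193–214.
16. T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein. *Introduction to Algorithms*, 3rd ed. MIT Press, 2009, Section 24.3.
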